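# Optimal Conditional Coverage Rates for the Multivariate Kernel Score

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multivariate Kernel Score (MKS) of Meyer and Xu builds conformal regions from a regularized Mahalanobis distance in a reproducing kernel Hilbert space. With $T$ calibration points, regression error $T^{-\rho}$ for $\rho\le 1/2$, and regularization $T^{-\beta}$, they bound the conditional coverage gap by $T^{-(\rho/2-\beta)}$, up to logarithms. We prove that under the same assumptions the worst-case gap is $T^{-2(\rho-\beta)/3}$, with upper and lower bounds that match up to logarithms. This improves the rate throughout their range and doubles the admissible range of $\beta$. If the sizes of the regression errors are independent of the noise, the exponent improves further to $\max\{\rho-3\beta/2,\ 2(\rho-\beta)/3\}$, which is optimal when $\beta<\rho<(1-\beta)/2$. For the Gaussian kernel and a suitably bounded noise density, the regularization costs only a logarithmic factor.

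## 1 Introduction

Conformal prediction turns any nonconformity score into a region with finite-sample marginal coverage [2, 3]. Coverage conditional on the input requires structure [4], and a standard choice is regression with additive noise independent of the input. Conditional coverage is then limited by the errors in the regression function, in the learned score, and in the calibrated threshold.

For multivariate responses, Meyer and Xu [1] learn the score from the covariance operator of the residuals in a reproducing kernel Hilbert space (RKHS). Their main theorem [1, Theorem 3.4 and Appendix B] bounds the conditional coverage gap by $T^{-(\bar\rho/2-\beta)}$ up to logarithms, where $\bar\rho=\min(\rho,1/2)$. This is never faster than $T^{-1/4}$, and it gives no guarantee once $\beta\ge\bar\rho/2$. We know of no better bound for this score, and of no lower bound.

Earlier analyses mostly follow one of two routes. The first compares the estimated scores with population scores whose distribution function is Lipschitz [5, 6, 7], and [1] belongs to it. For scalar residuals, with no score to learn, Xu and Xie [6] obtain the power $2/3$ of the regression error in this way. The second route assumes regularity of conditional laws, or accurate estimates of them [8, 9, 10]. In particular, Ohn [9] attains minimax conditional coverage from an inconsistent density estimate, using a two-stage procedure and Hölder smooth conditional densities. The assumptions of [1] provide no density for the noise, and no regularity for the law of the estimated score.

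Our main step is to prove such regularity. The estimated score can be far from the population score at individual residuals, but we show that it is unlikely to move much probability into a short interval. This suffices for coverage, because calibration and test points are ranked by the same function. As a result, learning the covariance operator costs no more than a regression error of order $T^{-1/2}$, up to logarithms.

We make three contributions. (1) We prove finite-sample coverage bounds in terms of the effective dimension, with or without sample splitting (Theorem 3.6). (2) We prove matching lower bounds for the procedure (Theorem 4.1). (3) For the Gaussian kernel, we replace the Lipschitz assumption by a bound on the noise density and remove the polynomial dependence on the regularization (Theorem 4.2).

## 2 Background

**Split conformal prediction.** Let $Y_t=f(X_t)+\varepsilon_t\in\mathbb R^d$, and let $\hat\varepsilon_t=Y_t-\hat f(X_t)$ be the residuals of a predictor $\hat f$. A score $\hat e$ is built on a fold $\mathcal I_{\rm fit}$ and calibrated on a fold $\mathcal I_{\rm cal}$, each of size $T\ge2$. The folds are either disjoint (the *split* scheme, as in Algorithm 1 of [1]) or equal (the *in-sample* scheme, as in Appendix B of [1]).

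Let $j_\alpha=\lceil(1-\alpha)(T+1)\rceil$. The threshold $\hat q$ is the $j_\alpha$-th smallest score on $\mathcal I_{\rm cal}$, with $\hat q=\infty$ if $j_\alpha>T$. The region is
$$\widehat C(x)=\{y:\hat e(y-\hat f(x))\le\hat q\}.$$
Under exchangeability, the split scheme has marginal coverage at least $1-\alpha$.

**Conditional coverage.** The test point has index $*$. Let $\mathcal F$ be generated by $\hat f$, both folds and $X_*$. We study
$$\mathrm{Gap}=\bigl|\mathbb P\bigl(Y_*\in\widehat C(X_*)\mid\mathcal F\bigr)-(1-\alpha)\bigr|,$$
which conditions on the calibration data as well as the test input.

## 3 Coverage of the Multivariate Kernel Score

Let $k$ be a measurable kernel with separable RKHS $\mathcal H$ and feature map $\phi$, and let $\lambda>0$.

**Definition 3.1 (Multivariate Kernel Score [1]).** Let $\hat\mu$ and $\widehat\Sigma$ be the sample mean and covariance, with divisor $T-1$, of $\phi(\hat\varepsilon_t)$ over $\mathcal I_{\rm fit}$. The MKS is
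$$\hat e(z)=\bigl\langle\phi(z)-\hat\mu,\ (\widehat\Sigma+\lambda I)^{-1}(\phi(z)-\hat\mu)\bigr\rangle .$$
The population score $e$ is defined in the same way from the mean $\mu$ and covariance $\Sigma$ of $\phi(\varepsilon)$.

**Assumption 3.2 (i.i.d. Noise).** The calibration noise variables are i.i.d. with law $P$. The test noise has law $P$ and is independent of $\mathcal F$. The distribution function of $e(\varepsilon)$ is $L$-Lipschitz, where $L\ge1$.

**Assumption 3.3 (Estimation Quality).** Let $\Delta_t=\|\phi(\hat\varepsilon_t)-\phi(\varepsilon_t)\|$. The average of $\Delta_t^2$ over each fold is at most $\delta^2$, and $\Delta_*\le\delta$.

**Assumption 3.4 (Boundedness).** For every $z$, $k(z,z)\le B^2$.

These are the assumptions of [1], with the independence of the test noise made explicit. Their trace-class assumption follows from boundedness. One part of our theorem also uses the following condition.

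**Condition 3.5 (Exogenous Error Sizes).** There are variables $d_t\ge\Delta_t$, $t\in\mathcal I_{\rm cal}$, jointly independent of $(\varepsilon_t)_{t\in\mathcal I_{\rm cal}}$, with $T^{-1}\sum_t d_t^2\le\delta^2$.

The condition holds if $\Delta_t\le\delta$ for all $t$. It also holds for every stationary kernel when $\hat f$ and the inputs are jointly independent of the calibration noise, since $\Delta_t$ is then a function of $f(X_t)-\hat f(X_t)$.

Let $\mathcal N(\lambda)=\operatorname{tr}\bigl(\Sigma(\Sigma+\lambda I)^{-1}\bigr)=\mathbb E\,e(\varepsilon)$ be the effective dimension [11]. Let $K$ be any almost sure upper bound on $1+e(\varepsilon)$; one can always take $K=1+4B^2/\lambda$. For $\eta\in(0,1)$, put
$$Q=\min\Bigl\{K,\frac{1+\mathcal N(\lambda)}{\alpha}\Bigr\},\quad \tau=\log\frac{2T}{\eta},\quad \kappa_1=\frac{\delta}{\sqrt\lambda},\quad \kappa_2=\sqrt{\frac{K\tau}{T}},\quad \kappa=\kappa_1+\kappa_2 .$$

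**Theorem 3.6 (Coverage Guarantee).** Under Assumptions 3.2–3.4, in both schemes, each of the following holds with probability at least $1-\eta$, where $C$ is an absolute constant.

(a) With $m=(L^2Q\kappa^2)^{1/3}$,
$$\mathrm{Gap}\le C\,m\log(2+1/m).$$

(b) $\mathrm{Gap}\le C\bigl[(L^2Q\kappa_1^2)^{1/3}+LQ\kappa_2\bigr]$.

(c) If Condition 3.5 also holds, then $\mathrm{Gap}\le CLQ\kappa$.

The proof is in Appendix B. As in [1], fix $L$ and $B$, and take $\delta=T^{-\rho}$, $\lambda=T^{-\beta}$ and $\eta=1/T$. The gap is then at most $T^{-r}$ up to logarithms, with the following exponents.

| Setting | $r$ in [1] | $r$ here, same assumptions | $r$ here, with Condition 3.5 |
|---|---|---|---|
| Any bounded kernel | $\bar\rho/2-\beta$ | $2(\bar\rho-\beta)/3$ | $\max\{\bar\rho-3\beta/2,\ 2(\bar\rho-\beta)/3\}$ |
| Polylogarithmic $\mathcal N(\lambda)$ | $\bar\rho/2-\beta$ | $(2\bar\rho-\beta)/3$ | $\bar\rho-\beta/2$ |
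| Fixed $\lambda$ | $\bar\rho/2$ | $\min\{2\rho/3,\ 1/2\}$ | $\bar\rho$ |

**Remark.** Part (a) does not rest on an accurate estimate of the score. Take the model of Appendix C.1 with $\delta=0$, $N=1/\lambda$ and $M=\lceil3N\rceil$. The population score lies in an interval of length at most $2$. The linear term of its estimation error has standard deviation of order $\lambda^{-3/2}T^{-1/2}$, which diverges for $\beta>1/3$. The gap nevertheless tends to zero for every $\beta<1/2$.

## 4 Optimality and Geometric Structure

### 4.1 Lower Bounds

Optimality here refers to the worst case of the MKS procedure over the models allowed by the assumptions.

**Theorem 4.1 (Lower Bounds).** There are $c,C>0$, depending only on $\alpha$, with the following property. Let $T\ge C$, $L\ge1$, $1\le N\le1/\lambda$ and $\delta\ge0$. In each case below there are a kernel on $\mathbb R^3$ and a model satisfying Assumptions 3.2–3.4, with $B=3$ and $\mathcal N(\lambda)\le8N$, such that in either scheme
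$$\mathbb P\bigl(Y_*\in\widehat C(X_*)\mid\mathcal F\bigr)\le1-\alpha-c\min\{1,G\}$$
with probability at least $c$.

(i) $G=T^{-1/2}+(L^2N\kappa_1^2)^{1/3}$. In the in-sample scheme, $LN^2/T$ can be added to $G$.

(ii) $G=\min\{LN\kappa_1,\ (L^2N\kappa_1^2)^{1/3}\}$, provided that $CN\sqrt{\log T/T}\le\kappa_1\le(L^2N)^{-1/2}$. Here the data are i.i.d., the noise is independent of the input, and $\Delta_t\le\delta$ for every $t$.

The proof is in Appendix C. Taking $N=1/\lambda$ gives the following consequences.

- The exponent $2(\rho-\beta)/3$ is optimal for all $\beta<\rho\le1/2$, and the gap need not vanish when $\beta\ge\rho$.
- For the in-sample scheme and every $\rho$, the worst-case gap vanishes exactly when $\beta<\bar\rho$.
- Under Condition 3.5, our exponent is optimal for $\beta<\rho<(1-\beta)/2$. Its change of form at $\beta=2\rho/5$ is therefore a property of the procedure.
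- For fixed $\lambda$, both of our exponents are optimal for every $\rho$.

Part (ii) exhibits an effect of learning the score. Uniformly small regression errors can alter $\widehat\Sigma$ so that the score becomes flat near the threshold, and this amplifies their effect on coverage.

### 4.2 Level Sets of the Gaussian Kernel

The examples above use specially chosen kernels and singular noise. For the kernel used in the experiments of [1], a bound on the noise density $p_\varepsilon$ gives much more. Define
$$\Lambda=\sup_{\|\theta\|=1}\int_{\theta^\perp}\operatorname*{ess\,sup}_{\zeta\in\mathbb R}p_\varepsilon(y+\zeta\theta)\,dy .$$
No smoothness is involved. If $p_\varepsilon$ is at most $A$ times the standard Gaussian density, then $\Lambda\le A/\sqrt{2\pi}$ in every dimension.

**Theorem 4.2 (Gaussian Kernel).** Use the split scheme with $k(z,z')=\exp(-\|z-z'\|^2/2\ell^2)$, where $\ell>0$ and $\lambda\in(0,1]$ may depend on the fit fold. Suppose that the pairs in $\mathcal I_{\rm cal}\cup\{*\}$ are i.i.d., are independent of $\hat f$ and the fit fold, and have noise independent of the input. Let $D$ be the diameter of the set of fit residuals, and let $\mathrm{err}(x)=\|f(x)-\hat f(x)\|$. With probability at least $1-\eta$, if $\lambda\hat q\le1/2$ then
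$$\mathrm{Gap}\le\sqrt{\frac{\log(2/\eta)}{2T}}+\frac1T+100\Lambda\Bigl(\frac{D^2}{\ell^2}+\log\frac{100}{\lambda}\Bigr)\Bigl(\mathrm{err}(X_*)+\int\mathrm{err}\,dP_X\Bigr).$$

The proof, in Appendix A.2, counts how often a line crosses the boundary of the region. It uses Jensen's formula, as Polyanskiy and Wu [12] do for Gaussian mixtures.

**Remark.** The condition $\lambda\hat q\le1/2$ is observable. It also holds with probability tending to one if $d$ and $\ell$ are fixed, $\lambda\to0$, and the residuals are i.i.d. given $\hat f$, with uniformly sub-Gaussian laws. Indeed, (1) below gives $\lambda\hat e(z)\le1/4+\lambda T/n$ whenever $n$ fit residuals lie within $\ell/2$ of $z$. A bounded number of cells of diameter $\ell/2$, each with probability bounded below, carry mass at least $1-\alpha/2$. With probability tending to one, each receives at least $4\lambda T$ fit residuals.

In this setting $D^2=O_{\mathbb P}(\log T)$. Regression errors of order $T^{-\rho}$ therefore give $\mathrm{Gap}=O_{\mathbb P}(T^{-\bar\rho}\log T)$ for **every** $\beta>0$.

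## 5 Conclusion

We determined the worst-case conditional coverage rate of the MKS under the assumptions of Meyer and Xu, up to logarithms, for every regression rate $\rho\le1/2$. We also showed how exogenous errors and the geometry of the Gaussian kernel improve it. For $\beta>0$, our upper and lower bounds need not match when $\rho>1/2$, or under Condition 3.5 when $\rho\ge(1-\beta)/2$. We have not treated the extension to mixing noise considered in [1].

## References

[1] L. Meyer and W. Xu. A kernel nonconformity score for multivariate conformal prediction. arXiv:2604.21595, 2026.

[2] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[3] J. Lei, M. G'Sell, A. Rinaldo, R. Tibshirani and L. Wasserman. Distribution-free predictive inference for regression. *JASA* 113, 2018.

[4] R. F. Barber, E. Candès, A. Ramdas and R. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference* 10, 2021.

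[5] V. Chernozhukov, K. Wüthrich and Y. Zhu. Exact and robust conformal inference methods for predictive machine learning with dependent data. *COLT*, 2018.

[6] C. Xu and Y. Xie. Conformal prediction for time series. *IEEE TPAMI* 45, 2023.

[7] C. Xu, H. Jiang and Y. Xie. Conformal prediction for multi-dimensional time series by ellipsoidal sets. arXiv:2403.03850, 2024.

[8] V. Plassier, A. Fishkov, M. Guizani, M. Panov and E. Moulines. Probabilistic conformal prediction with approximate conditional validity. arXiv:2407.01794, 2024.

[9] I. Ohn. Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909, 2026.

[10] Y. Min, L. Peng and C. Zou. A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602, 2026.

[11] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.

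[12] Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[13] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 2017.

[14] I. Pinelis and A. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30, 1986.

[15] S. Nagaev. Some limit theorems for large deviations. *Theory Probab. Appl.* 10, 1965.

[16] S. Boucheron, G. Lugosi and P. Massart. Concentration inequalities using the entropy method. *Ann. Probab.* 31, 2003.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## Appendix A: Derivations and Proofs

### A.1 Variational Form

The score satisfies the ordinary kriging identity
$$\hat e(z)+\frac{T-1}{T}=\min_{\sum c_j=1}\Bigl\{\frac1\lambda\Bigl\|\phi(z)-\sum_{j\in\mathcal I_{\rm fit}}c_j\phi(\hat\varepsilon_j)\Bigr\|^2+(T-1)\sum_jc_j^2\Bigr\}.\tag{1}$$
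To see this, let $\tilde\Phi$ have columns $\phi(\hat\varepsilon_j)-\hat\mu$. Solving the ridge problem gives
$$\hat e(z)=\min_a\bigl\{\lambda^{-1}\|\phi(z)-\hat\mu-\tilde\Phi a\|^2+(T-1)\|a\|^2\bigr\}.$$
Since $\tilde\Phi\mathbf 1=0$, the minimizer is orthogonal to $\mathbf 1$. Substituting $c=a+\mathbf 1/T$ gives (1).

### A.2 Proof of Theorem 4.2 (Gaussian Kernel)

Assume $\lambda\hat q\le1/2$, and put $R=D/\ell+\sqrt{\log(100/\lambda)}$.

**Crossings.** We show that every line meets $\{\hat e=\hat q\}$ in at most $50R^2$ points. Parametrize the line as $z(\zeta)=z_0+\ell\zeta\theta$, where $\|\theta\|=1$ and $z_0$ is the projection of a fit residual onto the line. Let $F(\zeta)=\lambda\hat e(z(\zeta))-\lambda\hat q$.

For real $|\zeta|\ge R$, all kernel values between $z=z(\zeta)$ and the fit residuals lie in $[0,\sqrt\lambda/10]$. By Cauchy–Schwarz,
$$\lambda\hat e(z)\ge\frac{\lambda\langle\phi(z),\phi(z)-\hat\mu\rangle^2}{\langle\phi(z),(\widehat\Sigma+\lambda I)\phi(z)\rangle}\ge\frac{0.81}{1.01}>\frac34 .$$
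Thus $F(R)\ge1/4$, and all real zeros of $F$ lie in $[-R,R]$.

There are orthonormal $v_n\in\mathcal H$ such that
$$\phi(z(\zeta))=\exp(-\zeta^2/2)\sum_{n\ge0}\frac{\zeta^n}{\sqrt{n!}}\,v_n,$$
because both curves have the same inner products. The series is entire in the complexification of $\mathcal H$, with norm $\exp((\operatorname{Im}\zeta)^2)$. Since $\|\lambda(\widehat\Sigma+\lambda I)^{-1}\|\le1$, the bilinear extension of the score makes $F$ entire, with $|F(\zeta)|\le5\exp(2(\operatorname{Im}\zeta)^2)$.

Apply Jensen's formula on the disc with center $R$ and radius $4R$. The number of zeros within distance $2R$ of the center is at most $(32R^2+\log20)/\log2\le50R^2$.

**Translations.** Let $A=\{\hat e\le\hat q\}$ and $h\in\mathbb R^d$. On each line parallel to $h$, the sets $A$ and $A-h$ differ in length at most $50R^2\|h\|$. Fubini's theorem gives
$$|P(A-h)-P(A)|\le50R^2\Lambda\|h\|.$$
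It also shows that $\{\hat e=\hat q\}$ is Lebesgue null.

**Calibration.** Given $\hat f$ and the fit fold, the calibration scores are i.i.d., and we have just seen that their law has no atom at $\hat q$. On the event of probability at least $1-\eta$ given by the Dvoretzky–Kiefer–Wolfowitz inequality,
$$\Bigl|\int P\bigl(A-(f-\hat f)(x)\bigr)\,dP_X(x)-(1-\alpha)\Bigr|\le\sqrt{\frac{\log(2/\eta)}{2T}}+\frac1T .$$
The conditional coverage is $P(A-(f-\hat f)(X_*))$. Compare both it and the integral with $P(A)$, and use $R^2\le2D^2/\ell^2+2\log(100/\lambda)$. ∎

## Appendix B: Theoretical Analysis

This appendix proves Theorem 3.6. Constants $C$ are absolute and may change from line to line. Since $\mathrm{Gap}\le1$ and $L,Q\ge1$, we may assume that $\kappa$ is below a small absolute constant. In particular, $K\le T$. For part (a) we assume the same of $m$.

### B.1 Auxiliary Results

We use symmetrization and contraction [17] and the Hoeffding and McDiarmid inequalities in their usual forms, together with the following results.

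**Lemma B.1 (Cited Inequalities).**

1. [13] Let $W_i$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|W_i\|\le b$ and $\|\mathbb EW_i^2\|\le\sigma^2$. Put $r=\operatorname{tr}\mathbb EW_i^2/\|\mathbb EW_i^2\|$. For $y\ge1$, with probability at least $1-14r\exp(-y)$,
$$\Bigl\|\frac1T\sum_{i=1}^TW_i\Bigr\|\le C\bigl(\sigma\sqrt{y/T}+by/T\bigr).$$
2. [14] For i.i.d. centered vectors in a separable Hilbert space with $\|W_i\|\le b$ and $\mathbb E\|W_i\|^2\le\sigma^2$, the same bound holds with probability at least $1-2\exp(-y)$.
3. [15] Let $\xi$ be a sum of i.i.d. centered variables bounded by $b$, with $\operatorname{Var}\xi=\sigma^2>0$. At each $y$, the distribution functions of $\xi$ and $N(0,\sigma^2)$ differ by at most $Cb\sigma^2/(\sigma^3+|y|^3)$.
4. [16, Theorem 2] Let $Z$ be a bounded function of independent variables, and let $Z^{(j)}$ be obtained by resampling the $j$-th one. Put $V_+=\sum_j\mathbb E'(Z-Z^{(j)})_+^2$, where $\mathbb E'$ averages over the resampling. For $a>0$ and $0<\gamma<1/a$,
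$$\log\mathbb E\exp\bigl(\gamma(Z-\mathbb EZ)\bigr)\le\frac{\gamma a}{1-\gamma a}\log\mathbb E\exp(\gamma V_+/a).$$

If $V_+\le aZ$, item 4 with $\gamma=1/(3a)$ gives $\log\mathbb E\exp(\gamma Z)\le2\gamma\,\mathbb EZ$. Hence
$$\mathbb P(Z>2\,\mathbb EZ+3ay)\le\exp(-y).\tag{2}$$

We also use the following *ECDF bound*. For $T$ independent variables with continuous laws, the empirical distribution function is uniformly within $C\sqrt{\tau/T}$ of its mean, with probability at least $1-\eta/8$. This follows from Hoeffding's inequality at $T$ quantiles of the mean, together with monotonicity.

### B.2 Score Approximation Error

Work in $\mathbb R\oplus\mathcal H$, and define
$$u(z)=\bigl(1,\ (\Sigma+\lambda I)^{-1/2}(\phi(z)-\mu)\bigr),\qquad s(z)=\|u(z)\|^2=1+e(z).$$
Then
$$S:=\mathbb E[u(\varepsilon)\otimes u(\varepsilon)]=\operatorname{diag}\bigl(1,\ \Sigma(\Sigma+\lambda I)^{-1}\bigr)\preceq I .$$
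We also have $\mathbb Es\le Q$, $\mathbb Es^2\le KQ$ and $P(s>2Q)\le\alpha/2$.

Write $u_t=u(\varepsilon_t)$, $\hat u_t=u(\hat\varepsilon_t)$ and $\hat s_t=1+\hat e(\hat\varepsilon_t)$. Put
$$E=\frac1T\sum_{t\in\mathcal I_{\rm fit}}u_t\otimes u_t-S,\qquad \widehat A=I-S+\frac1T\sum_{t\in\mathcal I_{\rm fit}}\hat u_t\otimes\hat u_t .$$
Taking the Schur complement of the first coordinate shows that $\langle u(z),\widehat A^{-1}u(z)\rangle-1$ is the MKS with divisor $T$ in place of $T-1$. Therefore
$$(1-1/T)\langle u(z),\widehat A^{-1}u(z)\rangle\le1+\hat e(z)\le\langle u(z),\widehat A^{-1}u(z)\rangle .\tag{3}$$

**Lemma B.2 (Covariance Concentration).** There is an event $\Omega$ of probability at least $1-\eta/2$ on which
$$\|E\|\le C\kappa_2\le\tfrac14,\qquad\|E\|_{\rm HS}\le C\sqrt Q\,\kappa_2,\qquad\frac1T\sum_{t\in\mathcal I_{\rm cal}}u_t\otimes u_t\preceq\tfrac54I .$$

*Proof.* Let $W=u(\varepsilon)\otimes u(\varepsilon)-S$. Then $\|W\|\le K$, $\mathbb EW^2\preceq KI$, and
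$$\operatorname{tr}\mathbb EW^2\le\mathbb Es^2-1\le(K+1)\mathcal N(\lambda).$$
Testing on the vector $(1,0)$ gives $\|\mathbb EW^2\|\ge\mathcal N(\lambda)$. So Lemma B.1(1) applies on each fold with $r\le2K\le2T$. For the Hilbert–Schmidt bound, use Lemma B.1(2) with $\|W\|_{\rm HS}\le2K$ and $\mathbb E\|W\|_{\rm HS}^2\le KQ$. ∎

From now on, $\nu$ denotes either of two measures: the average over $t\in\mathcal I_{\rm cal}$, or the conditional law of the test quantities given $\mathcal F$. On $\Omega$, every $\mathcal F$-measurable operator $V$ satisfies
$$\nu\bigl[\|Vu\|^2\bigr]\le\tfrac54\|V\|_{\rm HS}^2 .\tag{4}$$
Define $\tilde s(z)=\langle u(z),(I+E)^{-1}u(z)\rangle$. Scores without a hat are evaluated at the true noise. On $\Omega$ we have $|\tilde s-s|\le C\kappa_2s$ and $\tilde s\ge\frac45s$.

**Lemma B.3 (Effect of the Regression Error).** On $\Omega$, the operator $V=\widehat A^{-1}-(I+E)^{-1}$ satisfies $\|V\|_{\rm HS}\le8\kappa_1$. For $t\in\mathcal I_{\rm cal}\cup\{*\}$,
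$$\bigl|\sqrt{\hat s_t}-\sqrt{\tilde s_t}\bigr|\le C\bigl(\Delta_t/\sqrt\lambda+\|Vu_t\|+\sqrt{s_t}/T\bigr).\tag{5}$$
Consequently $\nu[(\sqrt{\hat s}-\sqrt{\tilde s})^2]\le C(\kappa_1+\sqrt K/T)^2$.

*Proof.* Let $\mathsf U$ and $\Theta$ have columns $u_t/\sqrt T$ and $(\hat u_t-u_t)/\sqrt T$, for $t\in\mathcal I_{\rm fit}$. Then $\|\mathsf U\|^2\le5/4$. Since $\|\hat u_t-u_t\|\le\Delta_t/\sqrt\lambda$, we also have $\|\Theta\|_{\rm HS}\le\kappa_1$. Hence
$$\|\widehat A-I-E\|_{\rm HS}=\|\mathsf U\Theta^*+\Theta\mathsf U^*+\Theta\Theta^*\|_{\rm HS}\le3\kappa_1 .$$
Thus $\widehat A\succeq I/2$, and the resolvent identity gives the bound on $V$.

For (5), make three replacements.

- By (3), replacing $\sqrt{\hat s_t}$ by $\|\widehat A^{-1/2}\hat u_t\|$ costs at most $\sqrt2\|\hat u_t\|/T$.
- Replacing $\hat u_t$ by $u_t$ costs at most $\sqrt2\,\Delta_t/\sqrt\lambda$.
- Replacing $\widehat A$ by $I+E$ costs at most $|\langle u_t,Vu_t\rangle|/\sqrt{\tilde s_t}\le2\|Vu_t\|$.

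The last claim follows from (4) and Assumption 3.3. ∎

### B.3 ECDF Coupling

The next inequality is the truncation argument of [6], applied to square roots of scores. Suppose that $r\ge0$ and $\nu[(\sqrt{\hat s}-\sqrt r)^2]\le\sigma^2$. Then for $x\in[0,4Q]$ and $0<w\le Q$,
$$\nu(r\le x-w)-\frac{20Q\sigma^2}{w^2}\ \le\ \nu(\hat s\le x)\ \le\ \nu(r\le x+w)+\frac{20Q\sigma^2}{w^2}.\tag{6}$$
Indeed, each of the events $\{\hat s\le x,\ r>x+w\}$ and $\{\hat s>x,\ r\le x-w\}$ forces $|\sqrt{\hat s}-\sqrt r|\ge w/(2\sqrt{5Q})$, and Markov's inequality applies.

**Lemma B.4 (From Distribution Functions to Coverage).** Let $H$ be a continuous, possibly random, function with $H(4Q)\ge1-\alpha/2$. Suppose that $|\nu(\hat s\le x)-H(x)|\le g$ for both measures $\nu$ and all $x\in[0,4Q]$. Then $\mathrm{Gap}\le2g+2/T$.

*Proof.* Put $x_0=1+\hat q$. The calibration distribution function is at most $(j_\alpha-1)/T\le1-\alpha+1/T$ below $x_0$, and at least $1-\alpha$ at $x_0$.

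If $x_0\le4Q$, continuity gives $|H(x_0)-(1-\alpha)|\le g+1/T$, and the claim follows.

If $x_0>4Q$, then $1-\alpha/2-g\le1-\alpha+1/T$, so $\alpha\le2g+2/T$. The coverage lies between $1-\alpha/2-g$ and $1$, which again gives the claim. ∎

### B.4 Anti-Concentration of the Estimated Score

This subsection is used only for part (a). Set $w=m/L$ and $\mathcal G=w\mathbb Z\cap[0,5Q]$. Since $m$ is small,
$$Q\kappa^2/w^2=m,\qquad 8QK/T\le w\le m,\qquad|\mathcal G|\le T .$$
Define the linearized score
$$s_1(z)=\langle u(z),(I-E)u(z)\rangle .$$
On $\Omega$ it lies between $\frac34s(z)$ and $\frac54s(z)$.

**Lemma B.5 (Anti-Concentration).** Outside an event of probability $\eta/8$, on $\Omega$,
$$\max_{x\in\mathcal G}P\{z:|s_1(z)-x|\le w\}\le Cm\log(1/m).$$

*Proof.* Let $h(z,y)=\langle u(z),u(y)\rangle^2\ge0$, and set
$$\bar h(z)=\int h(z,y)\,dP(y)\le s(z),\qquad h_T(z)=\frac1T\sum_{j\in\mathcal I_{\rm fit}}h(z,\varepsilon_j).$$
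Then $s_1=s+\bar h-h_T$. Fix $x\in\mathcal G$ and define
$$\mathcal Z=\{s\le8Q\},\qquad g(z)=\exp(-|s_1(z)-x|/w),\qquad\Phi=\int_{\mathcal Z}g\,dP .$$
On $\Omega$, the set in the lemma is contained in $\mathcal Z$, so its probability is at most $3\Phi$. We bound $\Phi$ without conditioning on $\Omega$.

**The mean.** For $z\in\mathcal Z$, the variable $\xi=h_T(z)-\bar h(z)$ is a sum of i.i.d. centered terms bounded by $8QK/T\le w$. Whatever its variance,
$$\mathbb P(|\xi-y|\le r)\le Cr/|y|\qquad(r\ge w,\ y\ne0).\tag{7}$$
This is trivial if $|y|\le2r$ or the variance is zero. Otherwise, every centered Gaussian density is at most $C/|y|$ on $[y-r,y+r]$. The error in Lemma B.1(3) is at most $Cw/|y|$ there, and (7) follows.

Write $g(z)=\int_0^\infty\exp(-v)\,\mathbf 1\{|\xi-(s(z)-x)|\le vw\}\,dv$. Applying (7) with $r=w\max(1,v)$ gives
$$\mathbb Eg(z)\le\min\{1,\ Cw/|s(z)-x|\}.$$
By the Lipschitz assumption,
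$$\mathbb E\Phi\le\int_0^1\min\{1,CLw/v\}\,dv\le Cm\log(1/m).$$

**The fluctuations.** Let $\Gamma(y)=\int_{\mathcal Z}g(z)h(z,y)\,dP(z)$. For $P$-almost every $y$ we have $0\le\Gamma(y)\le\bar h(y)\le K$.

Replacing $\varepsilon_j$ by $\varepsilon_j'$ changes $s_1(z)$ by at most $(h(z,\varepsilon_j)+h(z,\varepsilon_j'))/T$. Since $1-\exp(-v)\le v$,
$$(\Phi-\Phi^{(j)})_+\le\frac{\Gamma(\varepsilon_j)+\Gamma(\varepsilon_j')}{Tw}.$$
Square this, bound one factor of the numerator by $2K$, and sum over $j$:
$$V_+\le\frac{2K}{Tw^2}\int_{\mathcal Z}g\,(h_T+\bar h)\,dP .$$
On $\mathcal Z$ we have $h_T+\bar h=s+2\bar h-s_1\le24Q+|s_1-x|$, because $x\ge0$. Also $g\,|s_1-x|\le w$. Therefore
$$V_+\le a(\Phi+w),\qquad a=\frac{48KQ}{Tw^2}\le\frac{48m}{\tau}.$$
Apply (2) to $Z=\Phi+w$ with $y=\log(8T/\eta)\le2\tau$, and take a union bound over $\mathcal G$. ∎

The next lemma allows the two folds to coincide. Let
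$$\psi_x(r)=\min\{1,(1+(x-r)/w)_+\},\qquad H_1(x)=\int\psi_x(s_1)\,dP,$$
so that $\mathbf 1\{r\le x\}\le\psi_x(r)\le\mathbf 1\{r\le x+w\}$.

**Lemma B.6 (Calibration of the Linearized Score).** Outside an event of probability $\eta/8$, on $\Omega$, we have $|\nu[\psi_x(s_1)]-H_1(x)|\le Cm$ for both $\nu$ and all $x\in\mathcal G$.

*Proof.* For the test measure the difference is zero. For the calibration measure, fix $x$. On $\Omega$, the function $\psi_x(s_1)$ belongs to the deterministic class
$$\bigl\{\psi_x\bigl(s-\langle u\otimes u,M\rangle_{\rm HS}\bigr):\ \|M\|_{\rm HS}\le C\sqrt Q\kappa_2\bigr\}.$$
Subtract the member with $M=0$, symmetrize, and apply contraction with Lipschitz constant $1/w$. The expected uniform deviation over the class is at most
$$\frac C{\sqrt T}+\frac{C\sqrt Q\kappa_2}{w}\sqrt{\frac{\mathbb Es^2}{T}}\le\frac C{\sqrt T}+\frac{CQ\kappa_2^2}{w}\le Cm .$$
The functions take values in $[0,1]$. McDiarmid's inequality and a union bound over $\mathcal G$ therefore add $C\sqrt{\tau/T}\le Cm$. ∎

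### B.5 Coverage Guarantee

**Proof of Theorem 3.6(a).** Work on $\Omega$ and on the events of Lemmas B.5 and B.6. We have $\tilde s-s_1=\langle u,V'u\rangle$ with $V'=E^2(I+E)^{-1}$, and
$$\|V'\|_{\rm HS}\le\tfrac43\|E\|\,\|E\|_{\rm HS}\le C\sqrt Q\kappa_2^2\le C\kappa_2 .$$
Also $|\sqrt{\tilde s}-\sqrt{s_1}|\le2\|V'u\|$. By (4) and Lemma B.3, $\nu[(\sqrt{\hat s}-\sqrt{s_1})^2]\le C\kappa^2$.

Given $x\in[0,4Q]$, choose multiples of $w$ with $x_-\in(x-3w,x-2w]$ and $x_+\in[x+w,x+2w)$. Inequality (6) and Lemma B.6 give
$$H_1(x_-)-Cm\le\nu(\hat s\le x)\le H_1(x_+)+Cm .$$
If $x_-<0$, the lower bound holds because $H_1(x_-)=0$. By Lemma B.5,
$$H_1(x_+)-H_1(x_-)\le P(x_-<s_1\le x_++w)\le Cm\log(1/m).$$
The function $H_1$ is continuous and nondecreasing, and $H_1(4Q)\ge P(s\le2Q)\ge1-\alpha/2$. Lemma B.4 with $H=H_1$ completes the proof. ∎

**Proof of Theorem 3.6(b).** Take $H(x)=P(s\le x)$. On $\Omega$, for $x\le5Q$, the events $\{\tilde s\le x\}$ and $\{s\le x\}$ differ only where $|s-x|\le CQ\kappa_2$. The ECDF bound then gives
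$$|\nu(\tilde s\le x)-H(x)|\le CLQ\kappa_2 .$$
Put $\sigma=\kappa_1+\sqrt K/T$. By Lemma B.3 and (6), with $w=(Q\sigma^2/L)^{1/3}$, Lemma B.4 applies with
$$g=C\bigl[(L^2Q\sigma^2)^{1/3}+LQ\kappa_2\bigr].$$
The contribution of $\sqrt K/T$ is absorbed by the second term, since $(K/T^2)^{1/3}\le\kappa_2$. ∎

**Proof of Theorem 3.6(c).** Put $\theta_t=d_t/\sqrt\lambda$ and $\theta_*=\kappa_1$. By (5), on $\Omega$,
$$|\sqrt{\hat s_t}-\sqrt{s_t}|\le C(\kappa\sqrt{s_t}+\theta_t).$$
The fraction of calibration indices with $\theta_t>1$ is at most $\kappa_1^2$. For any other index, if one of $s_t,\hat s_t$ is at most $4Q$, then both are at most $CQ$, and they differ by at most $w_t:=CQ(\kappa+\theta_t)$. So for $x\le4Q$,
$$\mathbf 1\{s_t+w_t\le x\}\le\mathbf 1\{\hat s_t\le x\}\le\mathbf 1\{s_t-w_t\le x\}.$$

Given $(d_t)$, apply the ECDF bound to each of the two families $(s_t\pm w_t)$. Their mean distribution functions are within $LT^{-1}\sum_tw_t\le CLQ\kappa$ of $H(x)=P(s\le x)$. At the test point, the same inequalities give an error of at most $Lw_*\le CLQ\kappa$. Lemma B.4 applies with $g=CLQ\kappa$. ∎

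## Appendix C: Proof of Theorem 4.1 (Lower Bounds)

Both constructions share the following setup. The inputs are independent fair coins in $\{0,1\}$. The noise is $(U,J,0)$, where $U$ is uniform on $[0,1]$ and $J$ is an independent label from a finite subset of $\mathbb R$. The label encodes the random unit vectors used below.

Take $f(x)=(0,0,x)$ and $\hat f=0$, so that the residual is $(U,J,X)$. We specify $\phi$ on the possible residuals and extend it to $\mathbb R^3$ with the same norm bound.

Write $p=1-\alpha$. For a parameter $0\le m\le\min(\alpha,p)/8$, chosen below, define
$$g(u)=(4m-|u-p-3m|)_+ .$$
The map $u\mapsto u-g(u)$ is nonnegative and nondecreasing on $[0,1]$, and equals $p-m$ on $[p-m,p+3m]$. Also $\mathbb Eg(U)=16m^2$ and $\mathbb Eg(U)^2\le43m^3$.

By the central limit theorem, there is $c_1(\alpha)>0$ such that for large $T$,
$$\mathbb P\bigl(\mathrm{Bin}(T,p-T^{-1/2})\ge j_\alpha\bigr)\ge c_1 .\tag{8}$$
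We work on the event $X_*=0$, and $c_0>0$ denotes a sufficiently small constant depending on $\alpha$.

### C.1 Errors Concentrated at the Threshold

**The model.** Set $m=c_0\min\{1,(L^2N\kappa_1^2)^{1/3}\}$. Let $\psi$ be uniform on the signed coordinate vectors of $\mathbb R^M$, where $M\ge3N$. Define
$$\widehat U=U-Xg(U),\qquad y=N+2\widehat U/L\in[N,3N],\qquad\phi=\sqrt{\lambda y}\,\psi .$$
The population score is $(N+2U/L)/(1+(N+1/L)/M)$. Its density is at most $L$ and its mean is at most $3N$.

We have $\Delta_t^2\le\lambda g(U_t)^2/(L^2N)$, so $\mathbb E\Delta_t^2\le43c_0^3\delta^2$. By Markov's inequality, a fold average exceeds $\delta^2$ with probability at most $86c_0^3$. If this happens, or if $X_*=1$, reset all inputs to zero. Assumption 3.3 then holds surely, and Assumption 3.2 is unaffected.

**The scores.** Take also $M\ge T^3$. With probability at least $1-2/T$, the vectors $\psi_t$ of distinct points in the folds are orthogonal. The test vector is orthogonal to all fit vectors with conditional probability at least $1-T^{-2}$.

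Put $\omega_j=1/(y_j+T-1)$ and $A=1/\sum_{j\in\mathcal I_{\rm fit}}\omega_j$. For a point orthogonal to the fit fold, the minimum in (1) is $y+A$. For a fit point $t$, the objective is $y_t-2c_ty_t+\sum_jc_j^2/\omega_j$. Completing the square gives the minimum
$$y_t-y_t^2\omega_t+(1-y_t\omega_t)^2A\ \le\ y_t+A-\frac{N^2}{N+T}.$$
Hence the conditional coverage at $X_*=0$ is at most
$$\bigl(\widehat U_{(j_\alpha)}-\gamma\bigr)_++T^{-2}.$$
Here the order statistic is taken over $\mathcal I_{\rm cal}$, with $\gamma=0$ in the split scheme and $\gamma=LN^2/(2(N+T))$ in the in-sample scheme.

**The threshold.** Before any reset, $\widehat U\le U$ and $\mathbb P(\widehat U\le p-m)=p+m$. Therefore
$$\mathbb P\bigl(\widehat U\le p-\max\{m,T^{-1/2}\}\bigr)\ge p-T^{-1/2}.$$
By (8), with probability at least $c_1/2-86c_0^3-2/T$, no reset occurs, the vectors are orthogonal, and $\widehat U_{(j_\alpha)}\le p-\max\{m,T^{-1/2}\}$. This proves (i). ∎

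### C.2 Uniformly Small Errors

**The model.** Set
$$m=c_0\min\{LN\kappa_1,(L^2N\kappa_1^2)^{1/3}\},\qquad w=c_0\sqrt N\kappa_1,\qquad n=\lceil Nm\rceil .$$
Since $L^2N\kappa_1^2\le1$, we have $Lw\le m\le c_0$ and $n\le N$.

Let $\xi$ and $\psi$ be independent and uniform on the signed coordinate vectors of $\mathbb R^n$ and $\mathbb R^M$. For $\theta\in[0,1]$, put $v_\theta=1+4Nm/n+\theta/2\in[1,11/2]$. Define $\phi=\sqrt\lambda\,(a\xi,\ b\psi)$, where $a,b>0$ and
$$a^2=\frac{Ng(U)}{4m}+n(1+\theta X),$$
$$b^2=3N+\frac{2U}L-\frac{Ng(U)}{4m(1+v_0)}-X\Bigl(\frac{n\theta}{1+v_\theta}+w\Bigr).$$
Then $n\le a^2\le3N$ and $N\le b^2\le5N$, so $\|\phi\|^2\le8N\lambda\le8$.

By continuity, for small $c_0$ there is $\theta\le624\,m/(LN)\le1$ with
$$\frac N{4m}\Bigl(\frac1{1+v_0}-\frac1{1+v_\theta}\Bigr)=\frac2L .$$
For this choice,
$$n\theta^2\le C\Bigl(\frac{m^2}{L^2N^2}+\frac{m^3}{L^2N}\Bigr)\le Cc_0^2\kappa_1^2 .$$
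Changing $X$ from $0$ to $1$ changes $a$ by at most $\sqrt n\,\theta$, and $b$ by at most $\sqrt n\,\theta+c_0\kappa_1$. Thus $\Delta_t\le\sqrt\lambda\,\kappa_1=\delta$ for every $t$, if $c_0$ is small.

**The two population scores.** Under both the noise law and the residual law, $\phi$ has mean zero and diagonal covariance. The first $n$ variances equal $\lambda v_0$ under the noise law and $\lambda v_\theta$ under the residual law. The others equal $\lambda\,\mathbb Eb^2/M$.

As $M\to\infty$, the population score of the noise converges to a constant plus $2U/L$. It is piecewise linear in $U$, and its slopes converge as well. So Assumption 3.2 holds for large $M$, and $\mathcal N(\lambda)\le8N$.

The population score computed from the residual law converges uniformly to
$$e^\circ=\text{const}+\frac2L\bigl(U-g(U)\bigr)-wX .$$
Apply Lemma B.2 and (3) to the i.i.d. residuals themselves, with $K=9N$, $\delta=0$ and $\eta=1/T$. Neither uses the Lipschitz assumption. With probability at least $1-1/T$, the score $\hat e$ is within $CN^{3/2}\sqrt{\log T/T}$ of the residual population score at every possible residual. By the assumed lower bound on $\kappa_1$, and for $M$ large, this gives
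$$|\hat e-e^\circ|\le w/3 .$$

**The threshold.** Let $q_0$ be the constant value of $e^\circ$ on $\{X=0,\ p-m\le U\le p+3m\}$. We have $e^\circ\le q_0-w$ when $X=1$ and $U\le p+3m$, and also when $X=0$ and $U\le p-3m/2$. These two events have total probability $p+3m/4$.

By (8), with probability at least $c_1/2-1/T$, we have $X_*=0$, the approximation above holds, and $\hat q\le q_0-2w/3$. Every test residual with $U_*\ge p-m$ then has score at least $q_0-w/3$ and is not covered. The conditional coverage is at most $p-m$, which proves (ii). ∎
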